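# Can Multileaving Rank the Rankers? Considerateness, Fidelity and Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A multileaved comparison returns a matrix of preferences between rankers, which is usually read as a leaderboard. Such a comparison should be *considerate*, never showing a document above the best rank that any ranker gives it. It should also have *fidelity*, so that an unambiguous winner wins in expectation. We ask whether a method with both properties can have *transitive* preferences when a click may depend on the results above it. The answer turns on the number of relevance grades.

First, with at least three grades and $R\ge 3$ rankers, it cannot: every considerate method with fidelity produces every tournament on the rankers. Second, we determine by how many ranks a transitive method must promote documents. The answer is exactly one if an overall winner must be recognized, and exactly $R-2$ if every unambiguous pair must be ordered correctly. Third, with two grades the conflict disappears: a single considerate method gives scores that respect precision dominance for all pairs of rankers.

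## 1 Introduction

Search engines compare candidate rankers by merging their results into one list and observing clicks. Oosterhuis and de Rijke [13] proposed two requirements for such multileaved comparisons. *Considerateness* protects the user and *fidelity* protects the conclusion. They designed Pairwise Preference Multileaving (PPM) to meet both.

PPM has a third property that its framework does not mention. It gives each ranker a score and reports score differences, so its preferences never form a cycle. Without this property, more data need not settle which ranker to deploy, because every candidate may lose to another one.

We show that the third property is in conflict with the other two. The conflict appears when the results at the top of a list influence whether the user reads on. Clicks then have to be compared after a common prefix, and considerateness leaves few documents available after that prefix. We address two research questions:

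- **RQ1** Can a considerate method with fidelity be transitive?
- **RQ2** If not, how much considerateness has to be given up?

Our contributions are:

1. An impossibility theorem for three or more relevance grades, covering every way of constructing lists and of crediting clicks (Theorem 1);
2. Matching lower and upper bounds on the promotion of documents that transitivity requires (Theorems 1–4);
3. A considerate and transitive method for binary relevance, with a stronger form of fidelity than [13] asks for (Theorem 5).

## 2 Related Work

Hofmann et al. [7] defined fidelity for interleaving. Multileaving was introduced by Schuth et al. [17], and the closest work to ours is the framework of [13], from which we take considerateness, the choice sets $\Omega_t$ and the multileaved form of fidelity.

Earlier negative results mostly concern particular methods. Team-draft, probabilistic and optimized interleaving can all get the sign of a click-through difference wrong [14]. Simionato et al. [18] give an interleaving method for users with trust bias, and show by example that its direct extension to many rankers loses fidelity. Oosterhuis [12] limits the click models for which counterfactual relevance estimates can be unbiased. Cheng et al. [4] characterize valid interleaving designs for two unordered assortments.

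Failures of transitivity have been observed in experiments. Interleaved comparisons may have no Condorcet winner [19], and multileaving may distort pairwise preferences [3]. Simionato et al. [18] note that building a leaderboard from pairwise tests presupposes transitivity. In voting theory, McGarvey [11] showed that majority rule produces every tournament, and Debord [5] extended this to weighted margins. The last step of Theorem 1 borrows their idea of adding up profiles that each affect one pair.

Our users have well-documented traits. They click on high ranks out of trust [1], and they may leave satisfied without clicking [10]. They may also click less after seeing a poor result [15]. The scanning users of Section 3.2 are a variant of the Markovian models of [2, 9]. Comparing documents in the same context by randomization goes back to FairPairs [15], and choosing credits subject to linear constraints goes back to optimized interleaving [16].

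We add a statement about all methods at once. To our knowledge, it has not previously been shown that protecting the user can force cyclic preferences, nor what it costs to avoid them.

## 3 A Framework for Assessing Transitive Comparisons

### 3.1 Considerateness

Rankers $1,\dots,R$ produce rankings $\mathbf l_1,\dots,\mathbf l_R$ of a finite document set $D$. We write $r_n(d)$ for the rank of $d$ in $\mathbf l_n$, and

$$e(d)=\min_n r_n(d),\qquad \Omega_t=\{d: e(d)\le t\}.$$

Thus $e(d)$ is the *best rank* of $d$, and $|\Omega_t|\ge t$. We call $t\ge 0$ a *break* if $|\Omega_t|=t$, that is, if all rankers have the same set of top $t$ documents.

A *method* sees the rankings, displays a random permutation $\mathbf m$ of $D$, and observes the clicks $\mathbf c$. It returns an antisymmetric matrix $P(\mathbf m,\mathbf c)$, where $P_{ij}>0$ favors $i$ over $j$. These matrices are summed over impressions, as in [13]. The function $P$ is arbitrary. Any further randomness in it can be averaged out without changing $E[P]$.

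A list or prefix has *promotion at most $s$* if $e(\mathbf m_t)\le t+s$ at each of its ranks. A method has promotion at most $s$ if every list it can display does. **Considerate** means promotion zero.

### 3.2 Users

Each document has a grade in $\{0,\dots,G-1\}$, unknown to the method. It is *relevant* if its grade is positive. The *pattern* of a prefix is its string of grades.

A *sequential user* clicks at rank $t$ with probability $p(y,g)$, where $y$ is the pattern of the first $t-1$ documents and $g$ is the grade at rank $t$. The joint distribution of the clicks is otherwise unrestricted.

- The user is *uncorrelated* if $p(y,g)$ does not depend on $g$.
- The user is *correlated with cutoff $k$* if there are no clicks below rank $k$, and $p(y,g)>p(y,0)$ whenever $g>0$ and $|y|<k$.

The definition of correlated clicks in [13] allows arbitrary dependence on the rank and is silent about the results above. We read it as holding for each fixed pattern of those results. This includes the usual position-based and cascade models, as long as relevant documents are clicked more often and every rank up to $k$ can be reached.

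Our lower bounds need only a small subclass, with grades $0,1,2$. A *scanning user* starts at rank 1. On reaching a document of grade $g$ at rank $t$, the user clicks with probability $\alpha_t(g)$ and, independently, continues with probability $\gamma(g)$. We require $\alpha_t(0)\le\alpha_t(1)\le\alpha_t(2)$.

The user is *proper* if $\gamma>0$ and, for some $k$, these inequalities are strict for $t\le k$ while $\alpha_t\equiv0$ for $t>k$. Proper scanning users are correlated with cutoff $k$. We abbreviate $\gamma(\text{grade of }d)$ to $\gamma(d)$, and likewise for $\alpha_t$.

### 3.3 Fidelity

Ranker $i$ *dominates* $j$ at cutoff $k$ if $r_i(d)\le r_j(d)$ for every relevant $d$, with strict inequality for some relevant $d$ with $r_i(d)\le k$. **Fidelity** consists of two requirements, for all rankings and grades:

1. For every uncorrelated user, $E[P]=0$.
2. For every correlated user with cutoff $k$, a ranker $i$ that dominates all other rankers has $E[P_{ij}]>0$ for all $j\ne i$.

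**All-pairs fidelity** strengthens Requirement 2: $E[P_{ij}]>0$ whenever $i$ dominates $j$.

Like [7], we compare the ranks of all relevant documents. The definition in [13] disregards those that no ranker places within the cutoff, which makes Requirement 2 more demanding. Our lower bounds therefore apply to it as well. Section 6 treats the upper bounds under that convention.

### 3.4 Transitivity

A *query* consists of documents, rankings, grades and a correlated user. A *stream* is a probability distribution over finitely many queries. A method is **transitive** if no stream has three rankers with

$$E[P_{ij}]>0,\qquad E[P_{jh}]>0,\qquad E[P_{hi}]>0 .$$

A *scoring method* has the form $P_{ij}=S_i-S_j$, and is therefore transitive. Our lower bounds hold for all transitive methods, and our upper bounds are attained by scoring methods.

## 4 An Assessment of All Transitive Methods

In this section $G\ge3$ and $R\ge3$. We use only Requirement 2 or its all-pairs form, and only for proper scanning users.

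### 4.1 Limiting users

Fidelity speaks of proper users and strict dominance. We first extend it to limiting users and ties.

Say that the rankings have *head* $H$ if $D=H\cup\{z_1,\dots,z_R\}$ and each $\mathbf l_n$ lists $H$ first, then $z_n$, then the remaining documents. The documents $z_n$ have grade 0 unless stated otherwise.

**Lemma 1.** *Let the rankings have head $H$ and let the method have promotion at most $s$. Consider a scanning user, not necessarily proper, who clicks only at ranks up to $|H|-s$.*

*(a) Under Requirement 2, if $r_i(d)=e(d)$ for every relevant $d$, then $E[P_{ij}]\ge0$ for all $j$.*

*(b) Under all-pairs fidelity, if $r_i(d)\le r_j(d)$ for every relevant $d$, then $E[P_{ij}]\ge 0$.*

*In both cases $E[P]=0$ if no document is relevant.*

*Proof.* Give $z_i$ grade 1. It cannot be displayed above rank $|H|+1-s$, so $E[P]$ does not change. At cutoff $k=|H|+1$, ranker $i$ now dominates all other rankers in case (a), and ranker $j$ in case (b). Perturb the user to

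$$\alpha^\varepsilon_t(g)=(1-\varepsilon)\alpha_t(g)+\varepsilon g/2\quad(t\le k),\qquad \gamma^\varepsilon=(1-\varepsilon)\gamma+\varepsilon. \tag{1}$$

This user is proper, so $E[P_{ij}]>0$. The expectation is a polynomial in $\varepsilon$, and we let $\varepsilon\to0$. The last statement follows by antisymmetry. ∎

### 4.2 Every tournament occurs

**Theorem 1.** *Let a considerate method satisfy Requirement 2 for all proper scanning users. Then every tournament on the $R$ rankers is the sign pattern of $E[P]$ for a stream of $\binom R2$ equally likely queries that share one proper scanning user. Moreover, every antisymmetric matrix is a positive multiple of $E[P]$ for some stream.*

*Proof.* Fix rankers $i\ne j$. Take the head $\{A,B,C\}$, ordered as

$$\mathbf l_i=ACB,\qquad \mathbf l_j=ABC,\qquad \mathbf l_h=BCA\quad\text{for all }h\notin\{i,j\}.$$

A considerate list begins with $AB$, $AC$, $BA$ or $BC$. Ranker $i$ gives $A$ and $C$ their best ranks, ranker $j$ does so for $A$, and each $h$ does so for $B$ and $C$.

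Consider users who click only at ranks 1 and 2, and write a click vector as its first two entries. For $x\in\{0,1\}$ define the matrices

$$w_x(uv)=\sum_{\mathbf m\text{ beginning with }uv}\Pr(\mathbf m)\,\big[P(\mathbf m,(x,1))-P(\mathbf m,(x,0))\big].$$

Then

$$E[P]=F+\sum_{uv}\gamma(u)\,\alpha_2(v)\,\big[(1-\alpha_1(u))\,w_0(uv)+\alpha_1(u)\,w_1(uv)\big], \tag{2}$$

where $F$ is the expected outcome with $\alpha_2$ set to zero. The matrix $F$ depends only on $\alpha_1(A)$ and $\alpha_1(B)$. If $\alpha_1$ is constant, $F$ equals its value when nothing is relevant, which is zero by Lemma 1.

*Step 1: after $A$, a click at rank 2 does not affect $h$.* Fix $x\in\{0,1\}$, set $\alpha_1\equiv x$, and let $w$ be the entry $(h,n)$ of $w_x$ for any ranker $n$. Lemma 1(a) and (2) give:

| Grades of $A,B,C$ | $\gamma(0),\gamma(1)$ | $\alpha_2(0),\alpha_2(1),\alpha_2(2)$ | Conclusion |
|---|---|---|---|
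| 0, 0, 0 | 1, 1 | 1, 1, 1 | $w(AB)+w(AC)+w(BA)+w(BC)=0$ |
| 0, 1, 0 | 1, 0 | 1, 1, 1 | $w(AB)+w(AC)\ge0$ |
| 0, 1, 0 | 0, 1 | 1, 1, 1 | $w(BA)+w(BC)\ge0$ |
| 0, 1, 0 | 1, 0 | 0, 1, 1 | $w(AB)\ge0$ |
| 0, 1, 2 | 1, 0 | 0, 0, 1 | $w(AC)\ge0$ |

The first three rows give $w(AB)+w(AC)=0$. The last two then give

$$w_x^{hn}(AB)=w_x^{hn}(AC)=0. \tag{3}$$

*Step 2: after $B$, a click at rank 2 does not affect $i$.* The same argument, with $A$ and $B$ exchanged and $i$ in place of $h$, gives

$$w_x^{ij}(BA)=w_x^{ij}(BC)=0,\qquad w_x^{ij}(AB)=-w_x^{ij}(AC). \tag{4}$$

Next take grades $0,0,2$ with $\alpha_1\equiv x$, $\gamma\equiv1$ and $\alpha_2=(0,0,1)$. Lemma 1(a) and (4) give $w_x^{ij}(AC)\ge0$.

*Step 3: the prefix $AC$ must separate $i$ from $j$.* Take grades $1,0,1$ and any proper user with cutoff 2. Ranker $i$ dominates all others, so $E[P_{ij}]>0$.

The matrix $F$ is the same as for grades $1,0,0$. For those grades Lemma 1(a) applies to both $i$ and $j$, so $F_{ij}=0$. By (2) and (4),

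$$0<\gamma(1)\big(\alpha_2(1)-\alpha_2(0)\big)\big[(1-\alpha_1(1))\,w_0^{ij}(AC)+\alpha_1(1)\,w_1^{ij}(AC)\big].$$

Both weights are nonnegative by Step 2, so $w_0^{ij}(AC)+w_1^{ij}(AC)>0$.

*Step 4: isolating one pair.* Take grades $0,1,2$ and the user

$$\alpha_1\equiv\tfrac12,\qquad \alpha_2=(0,0,1),\qquad \gamma=(1,0,0).$$

Here $E[P]=\frac12\big(w_0(AC)+w_1(AC)\big)$. Its entry $(i,j)$ is positive by Step 3. By (3), every entry that involves a third ranker is zero.

Given a tournament, use this construction once for each arc $(i,j)$, with equal probabilities. The signs of $E[P]$ are those of the tournament. They persist under a small perturbation (1) with $k=2$, which makes the common user proper.

Finally, the expected outcomes of streams form a convex set. By Step 4, its closure contains a positive and a negative multiple of each coordinate vector in the space of antisymmetric matrices. The closure therefore contains a neighborhood of zero. A convex set has the same interior as its closure, so the set itself contains such a neighborhood. ∎

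### 4.3 Fidelity for all pairs

Under all-pairs fidelity, the conflict grows with the number of rankers. The witness is one base ranking together with variants that each demote a single document.

**Theorem 2.** *A transitive method with all-pairs fidelity for proper scanning users cannot have promotion at most $R-3$.*

*Proof.* Suppose that it has. Let $H$ consist of $d_1,\dots,d_R$ and $R$ padding documents. Ranker $n$ lists

$$d_1,\dots,d_{n-1},\ d_{n+1},\dots,d_R,\ d_n,$$

followed by the padding in a common order. Then $e(d_1)=1$ and $e(d_x)=x-1$ for $x\ge2$. If $n<n'$, ranker $n$ places every document of $H$ other than $d_n$ at least as high as $n'$ does. Lemma 1(b) applies to all users who click only at ranks up to $R-1$.

For $t\le R-1$, a set $S\subset H$ of size $t-1$, and $d\in H\setminus S$, put

$$w(S,d)=\sum_{\mathbf m}\Pr(\mathbf m)\big[P(\mathbf m,\text{a click at }t\text{ only})-P(\mathbf m,\text{no click})\big].$$

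The sum runs over lists that show $S$, in any order, followed by $d$. A user who never clicks has expected outcome zero by Lemma 1. So a user who clicks only at rank $t$ has

$$E[P]=\sum_{S,d}\Big(\prod_{u\in S}\gamma(u)\Big)\alpha_t(d)\,w(S,d). \tag{5}$$

Let $Q(S,d)$ denote the following choice of grades and user. The documents in $S$ have grade 0, $d$ has grade 2, and the rest of $H$ has grade 1. The user has $\gamma=(1,0,0)$ and $\alpha_t=(0,0,1)$, and clicks at no other rank. By (5), the expected outcome of $Q(S,d)$ is exactly $w(S,d)$.

**Claim.** *If $n<n'$ and $d_n\in S$, then $w^{nn'}(S,d)=0$ for all $d$.*

Put $W(S')=\sum_d w^{nn'}(S',d)$ for each set $S'$ of size $t-1$, and take $\alpha_t\equiv1$.

- If $d_n\in S'$, give grade 0 to $S'$ and grade 1 to the rest of $H$, with $\gamma(0)=1$ and $\gamma(1)=0$.
- If $d_n\notin S'$, give grade 1 to $S'$ and grade 0 to the rest, with $\gamma(0)=0$ and $\gamma(1)=1$.

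In both cases $d_n$ is not relevant and $E[P_{nn'}]=W(S')$, so $W(S')\ge0$ by Lemma 1(b). With nothing relevant and $\gamma\equiv1$, we get $\sum_{S'}W(S')=0$. Hence every $W(S')$ is zero.

If $d_n\in S$, then $d_n$ is not relevant in $Q(S,d)$, so $w^{nn'}(S,d)\ge0$ for each $d$. These numbers sum to $W(S)=0$, which proves the claim.

Now let $d_R$ be the only relevant document, with grade 1. Ranker $R-1$ dominates ranker $R$ at cutoff $R-1$. Take the proper user with $\gamma\equiv1$ and $\alpha_t=(0,\frac12,1)$ for $t\le R-1$. This user clicks at most once, and

$$0<E[P_{R-1,R}]=\tfrac12\sum_{t\le R-1}\ \sum_{|S|=t-1} w^{R-1,R}(S,d_R).$$

Choose $S$ with $w^{R-1,R}(S,d_R)>0$. Some displayed list shows $S$ followed by $d_R$.

Since $e(d_R)=R-1$ and the promotion is at most $R-3$, the set $S$ is not empty. The first document of that list has best rank at most $R-2$, so it is $d_n$ for some $n\le R-1$. The claim excludes $n=R-1$. Thus $n\le R-2$, and the claim shows that under $Q(S,d_R)$,

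$$E[P_{R-1,R}]>0,\qquad E[P_{R,n}]=0,\qquad E[P_{n,R-1}]=0 .$$

Take a second query with one relevant document, placed at ranks $1,2,3$ by rankers $R,\ n,\ R-1$ respectively, and a proper user with cutoff 2. All-pairs fidelity makes the last two expectations positive on this query.

Mixing it in with a small weight makes all three expectations positive. They stay positive when the first user is made proper by a small perturbation (1). This contradicts transitivity. ∎

### 4.4 Existing methods

PPM is a considerate scoring method. By Theorem 1, it violates Requirement 2 for some proper scanning user whenever $R\ge3$. Its guarantee in [13] therefore does not extend to sequential users with graded relevance. No change to its sampling or its weights can repair this while it remains considerate and reports score differences. The same holds for any considerate variant of optimized multileaving [17] that reports differences of credit.

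Table 1 combines these lower bounds with the constructions of the next section.

**Table 1.** The least promotion with which a transitive method can have fidelity for all sequential users.

| | Fidelity | All-pairs fidelity |
|---|:-:|:-:|
| Two grades, any $R$ | 0 | 0 |
| Three or more grades, $R=2$ | 0 | 0 |
| Three or more grades, $R\ge3$ | 1 | $R-2$ |

## 5 Novel Scoring Methods

For a prefix $\sigma$, let $\mu(\sigma)$ be the probability of a click on its last document. For a prefix $\pi$ with pattern $y$, put $\mu_0(\pi)=p(y,0)$. This is the click rate that a non-relevant document would have after $\pi$.

Our methods are specified as linear combinations of click rates. Inverse propensity weighting turns such a combination into a method.

**Lemma 2.** *Let $\Sigma$ be a finite set of prefixes with promotion at most $s$, and let the coefficients $a_n(\sigma)$ depend only on the rankings. There is a scoring method with promotion at most $s$ and $E[S_n]=\sum_{\sigma\in\Sigma}a_n(\sigma)\mu(\sigma)$.*

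*Proof.* Draw $\sigma$ uniformly from $\Sigma$ and append the unused documents in the order of $\mathbf l_1$. A document appended at rank $t$ has rank at most $t$ in $\mathbf l_1$, so it is not promoted. Return $S_n=|\Sigma|\,a_n(\sigma)\,\mathbf c_{|\sigma|}$. If $\Sigma$ is empty, display $\mathbf l_1$ and return zero. ∎

### 5.1 Fidelity for all pairs with promotion $R-2$

**Theorem 3.** *For every $G$ and every $R\ge2$, there is a scoring method with all-pairs fidelity and promotion at most $R-2$.*

*Proof.* We build one test for each ranker $i$ and rank $t$ such that the $t$-th document $x$ of $\mathbf l_i$ is placed below rank $t$ by some ranker.

Define $v_d\in\mathbb R^R$ by $v_d(n)=\mathbf 1[r_n(d)\le t]$. These vectors sum to a constant vector. So, modulo constant vectors, $-v_x$ lies in the cone generated by the other $v_d$. The quotient space has dimension $R-1$. By Carathéodory's theorem for cones, $-v_x$ is a positive combination of at most $R-1$ of these vectors, none of them constant.

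We obtain a set $U\subseteq\Omega_t$ with $x\in U$ and $|U|\le R$, and weights $\lambda_d>0$, such that

$$\sum_{d\in U}\lambda_d\,v_d(n)\quad\text{does not depend on }n. \tag{6}$$

Let $\pi$ be the top $t-1$ of $\mathbf l_i$ with the documents of $U$ deleted. The test gives ranker $n$ the expected score $\sum_{d\in U}\lambda_d v_d(n)\mu(\pi d)$. We add up all tests and apply Lemma 2.

*Promotion.* Some ranker has $v_x(n)=0$, while $v_x(i)=1$. By (6), some $d\in U$ must have $v_d(i)=0$. Neither this document nor $x$ is in the top $t-1$ of $\mathbf l_i$, so at most $R-2$ documents were deleted. Each document of $\pi$ therefore moves up by at most $R-2$. Each $d\in U$ has $e(d)\le t$ and is shown at rank at least $t-(R-2)$.

*Requirement 1.* By (6), a test contributes

$$\sum_{d\in U}\lambda_d\big(v_d(n)-v_d(n')\big)\big(\mu(\pi d)-\mu_0(\pi)\big) \tag{7}$$

to $E[P_{nn'}]$. For an uncorrelated user every last factor is zero.

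*Requirement 2, for all pairs.* Let $n$ dominate $n'$ at cutoff $k$. Non-relevant documents contribute zero to (7), and relevant documents contribute nonnegative amounts. Choose a relevant $x$ with $t=r_n(x)\le k$ and $r_{n'}(x)>t$. The test for $(n,t)$ shows $x$ at rank at most $t$, so its term for $x$ is positive. ∎

There are at most $R|D|$ tests. Each has at most $R$ prefixes and is found by linear programming.

For $R=2$ the method is considerate. Running it on a uniformly random pair of rankers, and returning zero for the other pairs, is then considerate and has all-pairs fidelity for every $R$. So the methods in Theorem 1 exist, and any two of considerateness, fidelity and transitivity can be had together.

### 5.2 Fidelity with promotion one

**Theorem 4.** *For every $G$ and $R$, there is a scoring method with fidelity and promotion at most 1.*

*Proof.* We build one test for each document $x$ that some ranker places below $t=e(x)$. Then $t$ is not a break. Let $\beta$ be the last break before $t$. As $\beta+1$ is not a break, two distinct documents $a,a'$ have best rank $\beta+1$.

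Put $U=\{x,a,a'\}$, where $x$ may equal $a$ or $a'$. No ranker gives both $a$ and $a'$ their best rank, so

$$U_n=\{d\in U: r_n(d)>e(d)\}$$

is nonempty for every $n$.

*Promotion.* Construct $\pi$ by placing an unused document of $\Omega_{\tau+1}\setminus U$ at each rank $\tau\le t-2$. This is possible because that set has at least $\tau$ elements:

- If $\tau+1\le\beta$, then $\Omega_{\tau+1}$ is disjoint from $U$.
- Otherwise $|\Omega_{\tau+1}|\ge\tau+2$ and $x\notin\Omega_{\tau+1}$.

Since $U\subseteq\Omega_t$, every prefix $\pi d$ with $d\in U$ has promotion at most 1. The test gives ranker $n$ the expected score

$$-\frac1{|U_n|}\sum_{d\in U_n}\mu(\pi d).$$

We add up all tests and apply Lemma 2.

*Requirement 1.* For an uncorrelated user, every ranker gets $-\mu_0(\pi)$.

*Requirement 2.* If $i$ dominates all others, then $U_i$ contains no relevant document. So $i$ gets $-\mu_0(\pi)$, and nobody gets more. For each $j\ne i$ there is a relevant $x$ with $e(x)\le k$ and $r_j(x)>e(x)$. In the test for $x$ we have $x\in U_j$ and $|\pi|<k$, so $j$ gets strictly less. ∎

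### 5.3 Binary relevance without promotion

With two grades we obtain more than all-pairs fidelity. Let $N_n(t)$ be the number of relevant documents in the top $t$ of $\mathbf l_n$.

**Theorem 5.** *For $G=2$ and every $R$, there is a considerate scoring method that satisfies Requirement 1 and has the following property. For every correlated user with cutoff $k$, if $N_i(t)\ge N_j(t)$ for all $t\le k$, then $E[P_{ij}]\ge0$. The inequality is strict if $N_i(t)>N_j(t)$ for some $t\le k$.*

Dominance, under either convention of Section 3.3, implies the strict form of this hypothesis.

The difficulty is that clicks at a deep rank may be far more informative than clicks at a shallow one. A ranker that is better near the top must therefore also be credited at every deeper rank where it could otherwise lose. We achieve this by a relay. A document is held back so that it can be compared later. When it is displayed instead, another available document takes over its role with the opposite sign.

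*Construction.* The *pool* of a considerate prefix $\pi$ of length $\tau-1$ is $\Omega_\tau\setminus\pi$. Fix a rank $t$, and let $\beta$ be the last break before $t$. For $\beta<\tau\le t$, a considerate prefix $\pi$ of length $\tau-1$, and $x$ in its pool, define

$$
\begin{aligned}
V_t(\pi,x)&=\sum_{d\in\mathrm{pool}(\pi)}\big[\mu(\pi x)-\mu(\pi d)\big],\\
V_\tau(\pi,x)&=\sum_{d\in \mathrm{pool}(\pi)\setminus\{x\}}\big[2V_{\tau+1}(\pi d,x)-V_{\tau+1}(\pi x,d)\big]\qquad(\tau<t).
\end{aligned}
$$

Each $V_\tau$ is a linear combination of click rates of considerate prefixes of length $t$. Its coefficients depend only on the rankings.

Now fix the grades. The number $n_\ell(u)$ of documents of grade $\ell$ in a pool depends only on the pattern $u$ of the prefix. Call a pattern $y$ of length $t-1$ *mixed* if it belongs to a considerate prefix and $n_0(y),n_1(y)\ge1$. Put $b(y)=p(y,1)-p(y,0)$.

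**Lemma 3.** *If $\pi$ has pattern $u$ and $x$ has grade $\ell$, then $V_\tau(\pi,x)=(2\ell-1)\,v_\tau(u,\ell)$, where*

$$v_\tau(u,\ell)=\sum_{y\text{ mixed, extending }u}\kappa(u,\ell,y)\,b(y),\qquad 1\le\kappa(u,\ell,y)\le(2|D|)^{t-\tau+1}.$$

*The coefficients depend on $\pi$ and $x$ only through $u$ and $\ell$.*

*Proof.* Write $\bar\ell=1-\ell$ and use downward induction on $\tau$. For $\tau=t$ we have $v_t(u,\ell)=n_{\bar\ell}(u)\,b(u)$. As $n_\ell(u)\ge1$, the coefficient is nonzero exactly when $u$ is mixed.

For $\tau<t$, split the sum according to the grade of $d$. This gives

$$v_\tau(u,\ell)=(n_\ell(u)-1)\,v_{\tau+1}(u\ell,\ell)+n_{\bar\ell}(u)\big[2v_{\tau+1}(u\bar\ell,\ell)+v_{\tau+1}(u\ell,\bar\ell)\big],$$

where terms of multiplicity zero are omitted. Let $y$ be mixed and extend $u$.

- If $y_\tau=\bar\ell$, then $n_{\bar\ell}(u)\ge1$, and the coefficient of $b(y)$ is at least 2.
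- If $y_\tau=\ell$, the coefficient is at least $n_\ell(u)-1+n_{\bar\ell}(u)$. This is at least 1, because $\tau$ is not a break and so the pool has at least two documents.

In either case the coefficient is at most $2|D|$ times the bound for $\tau+1$. ∎

*Proof of Theorem 5.* Put $K=(2|D|)^{|D|}$ and $M=2K+1$. For a fixed $t$, let $\pi_{n,\tau}$ consist of the top $\beta$ of $\mathbf l_1$ followed by ranks $\beta+1,\dots,\tau-1$ of $\mathbf l_n$. This is a considerate prefix, because $\beta$ is a break. With $\mathbf l_n(\tau)$ denoting the document at rank $\tau$, define

$$T_{n,t}=\sum_{\tau=\beta+1}^{t}M^{-\tau}\,V_\tau\big(\pi_{n,\tau},\mathbf l_n(\tau)\big).$$

Lemma 2 gives a considerate scoring method with $E[S_n]=\sum_tT_{n,t}$.

*Requirement 1.* For an uncorrelated user $b\equiv0$, so every expected score is zero.

*Precision dominance.* For $t>k$, every $b(y)$ in Lemma 3 is zero. So let $t\le k$. If $\mathbf l_i$ and $\mathbf l_j$ have the same grades at ranks $\beta+1,\dots,t$, then $T_{i,t}=T_{j,t}$ by Lemma 3.

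Otherwise let $\tau$ be the first of these ranks at which the grades differ. Since $N_i(\beta)=N_j(\beta)$ and $N_i(\tau)\ge N_j(\tau)$, ranker $i$ has the relevant document there. Let $u$ be the common pattern of $\pi_{i,\tau}$ and $\pi_{j,\tau}$. In $T_{i,t}-T_{j,t}$:

- The terms before $\tau$ cancel.
- The term at $\tau$ gives a coefficient of at least $2M^{-\tau}$ to $b(y)$, for every mixed $y$ extending $u$.
- The later terms involve only such patterns $y$, and change each coefficient by at most $2K\sum_{\tau'>\tau}M^{-\tau'}\le M^{-\tau}$.

Therefore

$$T_{i,t}-T_{j,t}\ \ge\ M^{-\tau}\sum_{y\text{ mixed, extending }u}b(y)\ \ge\ 0. \tag{8}$$

For strictness, let $t\le k$ be the first rank at which the grades of $\mathbf l_i$ and $\mathbf l_j$ differ. For this $t$ we have $\tau=t$. The pattern $u$ is itself mixed, since $\mathbf l_i$ continues it with a relevant document and $\mathbf l_j$ with a non-relevant one. As $b(u)>0$, the bound (8) is positive. ∎

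Between consecutive breaks, these scores follow the lexicographic order of relevance patterns, which Diaz [6] studied as an offline metric.

## 6 Results and Analysis

For **RQ1**, a considerate method with fidelity can be transitive exactly when $G=2$ or $R=2$. For **RQ2**, the remaining cases need promotion exactly 1 for fidelity and exactly $R-2$ for all-pairs fidelity. For example, a leaderboard of eleven rankers that respects every dominance must sometimes show a document nine places above its best rank.

**The third grade.** Theorems 1 and 2 both use a grade that affects whether the user reads on while attracting almost no extra clicks. An answer that can be read in a snippet is an example [10]. Such documents reveal which prefix a click followed, independently of the documents that are clicked. Theorem 5 shows that two grades cannot play both roles.

**Documents below the cutoff.** Suppose that dominance disregards relevant documents below the cutoff, as in [13]. For all-pairs fidelity, this means those that neither of the two rankers places within it. Theorems 1, 2 and 5 hold unchanged.

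In Theorems 3 and 4, replace $\pi$ by the first $t-1$ documents of $\mathbf l_1$ outside $U$, omitting the test if there are too few. The test now takes place at rank $t$ and is invisible when $t>k$. When $t\le k$, its contribution depends only on documents whose ranks dominance constrains. The proofs go through with promotion at most $|U|$, provided $|D|\ge k+R-1$. For $G,R\ge3$ the least promotion under this convention thus lies between 1 and 3 for fidelity, and between $R-2$ and $R$ for all-pairs fidelity.

**Scope of the lower bounds.** The users in our proofs are close to limiting cases, and how close depends on the method. They may leave without clicking, and their clicks at some ranks carry little information. The theorems rule out a guarantee for all such users. They do not say how often cycles occur in practice.

Stronger assumptions can remove the conflict. Suppose that users leave only after a click, as in the cascade simulations of [8, 13], with rank-independent click probabilities below one. The probability of a click in the top $t\le k$ is then $1-\prod_{\tau\le t}(1-\alpha(\mathbf m_\tau))$, which respects dominance. An A/B test scored by the reciprocal rank of the first click is considerate and transitive, and it has all-pairs fidelity for these users.

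**Scope of the upper bounds.** Our methods establish which guarantees are attainable. We make no claim about their sensitivity. In particular, the weights in Theorem 5 span an exponentially large range.

## 7 Conclusion

We have studied whether the outcome of a multileaved comparison can be read as a ranking of the rankers. For sequential users with graded relevance and at least three rankers, considerateness and fidelity together exclude this: every method with both properties produces every pattern of wins and losses. Transitivity is restored by promoting documents one rank, or $R-2$ ranks if all dominated pairs must be ordered correctly, and neither bound can be lowered. With binary relevance no promotion is needed.

Two questions remain open. The first is whether the guarantee of Theorem 5 can be achieved with polynomially many impressions. The second is how the required promotion falls when the click advantage of relevant documents is bounded away from zero in every context.

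## References

[1] A. Agarwal, X. Wang, C. Li, M. Bendersky, and M. Najork. Addressing trust bias for unbiased learning-to-rank. *WWW*, 2019.

[2] G. Aggarwal, J. Feldman, S. Muthukrishnan, and M. Pál. Sponsored search auctions with Markovian users. *WINE*, 2008.

[3] B. Brost, Y. Seldin, I. J. Cox, and C. Lioma. Multi-dueling bandits and their application to online ranker evaluation. *CIKM*, 2016.

[4] W. Cheng, N. Chen, P. Gao, and N. Si. Designing interleaving experiments for online platforms. arXiv:2612.49622.

[5] B. Debord. Caractérisation des matrices des préférences nettes et méthodes d'agrégation associées. *Mathématiques et Sciences Humaines*, 97, 1987.

[6] F. Diaz. Best-case retrieval evaluation: Improving the sensitivity of reciprocal rank with lexicographic precision. 2023.

[7] K. Hofmann, S. Whiteson, and M. de Rijke. Fidelity, soundness, and efficiency of interleaved comparison methods. *ACM TOIS*, 31(4), 2013.

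[8] K. Iizuka, H. Morita, and M. P. Kato. Theoretical analysis on the efficiency of interleaved comparisons. *ECIR*, 2023.

[9] D. Kempe and M. Mahdian. A cascade model for externalities in sponsored search. *WINE*, 2008.

[10] J. Li, S. Huffman, and A. Tokuda. Good abandonment in mobile and PC internet search. *SIGIR*, 2009.

[11] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4), 1953.

[12] H. Oosterhuis. Reaching the end of unbiasedness: Uncovering implicit limitations of click-based learning to rank. *ICTIR*, 2022.

[13] H. Oosterhuis and M. de Rijke. Sensitive and scalable online evaluation with theoretical guarantees. *CIKM*, 2017.

[14] H. Oosterhuis and M. de Rijke. Taking the counterfactual online: Efficient and unbiased online evaluation for ranking. *ICTIR*, 2020.

[15] F. Radlinski and T. Joachims. Minimally invasive randomization for collecting unbiased preferences from clickthrough logs. *AAAI*, 2006.

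[16] F. Radlinski and N. Craswell. Optimized interleaving for online retrieval evaluation. *WSDM*, 2013.

[17] A. Schuth, F. Sietsma, S. Whiteson, D. Lefortier, and M. de Rijke. Multileaved comparisons for fast online evaluation. *CIKM*, 2014.

[18] D. Simionato, A. Tonon, M. Wang, X. Li, T. Gui, and X. Ju. Trust matters: Unbiased interleaving for ranker selection under user trust bias. arXiv:2611.41307.

[19] M. Zoghi, Z. Karnin, S. Whiteson, and M. de Rijke. Copeland dueling bandits. *NIPS*, 2015.
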